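# Zero-Sum Games That Are MDPs for Each Player Can Be Solved in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-player zero-sum games in which each player faces a finite-horizon Markov decision process once the opponent's policy is fixed. We prove that this property alone makes the game tractable. Given the ability to evaluate payoffs, an ε-equilibrium can be computed in time polynomial in the description of the policy spaces and in log(1/ε). The game needs no tree, no public state and no timeline common to the players. The proof shows that every such game splits into pieces that become linear programs after a change of variables. As an application, we show that every finite-horizon zero-sum partially observable stochastic game has a unique coarsest pair of sufficient memories. The game can be solved in time polynomial in its description and the size of that pair, which need not be supplied.

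## Introduction

There are two classical ways to solve a sequential zero-sum game efficiently. Extensive-form games (EFGs) with perfect recall reduce to a linear program over sequence weights (Koller, Megiddo, & von Stengel 1994). This permits hidden information but requires a tree. Markov games yield to dynamic programming (Shapley 1953). This permits paths to merge but requires a public state.

McMahan & Gordon (2007) brought Markov decision processes (MDPs) within the first method. Their convex extensive-form games (CEFGs) have polytopes of actions, and their *sufficient recall* condition lets players forget actions. But a CEFG is still a tree, its players remember every observation, and each transition probability is a product of one factor per player.

These models share a feature: when one player's policy is fixed, the other faces an MDP. This paper shows that nothing else is needed. We call the property *Markov recall*, and prove three results:

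1. Every zero-sum game with Markov recall can be solved to accuracy ε in time polynomial in its size and log(1/ε) (Theorem 8).
2. Every zero-sum partially observable stochastic game (POSG) can be solved in time polynomial in its size, log(1/ε), and the size of its coarsest sufficient memories. The algorithm finds these memories itself (Theorem 11).
3. Zero-sum influence diagrams with sufficient recall and bounded treewidth can be solved in polynomial time (Corollary 12).

One cannot prove this by rewriting the game as a single small bilinear game, as is done for EFGs and CEFGs. Suppose both players name a bit in each of $H$ rounds. A mismatch ends the game. A match on bit $a$ costs the minimizer $1+a$, and play continues. The payoff matrix on bit strings is a sum of one positive semidefinite matrix per round, and the last of these is positive diagonal. Its rank is therefore $2^H$.

This example also explains the accuracy parameter. One more round takes the value $v=p/q$ to $(v+1)(v+2)/(2v+3)$, whose reduced denominator is $q(2p+3q)$. Exact values thus have exponentially many digits.

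The closest earlier condition is the *mutually sufficient information* of Tang, Subramanian, & Teneketzis (2024), a special case of Markov recall. They prove that equilibria exist and leave efficient computation open. Corollary 9 settles the two-player zero-sum case. Our decomposition follows the idea of Koller & Milch (2003) of solving the strongly connected components of a relevance graph in turn. They expand each component into a game tree, which can be exponentially large. Our main step shows that, for a suitable graph, each component is a small linear program.

Other approaches assume more structure or give weaker bounds:

- McMahan (2006) studies Markov games whose stages are convex games, with the stages given.
- Common-information methods assume that common beliefs do not depend on policies (Nayyar et al. 2014; Liu & Zhang 2023).
- Methods for imperfect recall start from an explicit game tree (Lanctot et al. 2012; Carminati et al. 2026).
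- General POSG solvers work with exponentially many private histories (Escudie et al. 2025).
- Policy-gradient bounds that exploit each player's MDP are polynomial in $1/\epsilon$ and in a distribution-mismatch coefficient (Daskalakis, Foster, & Golowich 2020).

**Multilinear games** A multilinear game has a set $I=I_x\cup I_y$ of $n$ *decisions*, each owned by player x or player y. The reader may think of them as information sets. At decision $i$ the owner picks a point $z_i$ of a bounded polytope $Z_i$, described by rational linear constraints. A joint policy is a point $z=(x,y)$ of $Z=\prod_i Z_i$.

Player x pays y the amount $V(z)$, where $V$ is a *multilinear* polynomial, meaning one that is affine in each $z_i$. A joint policy is an *ε-equilibrium* if neither player can gain more than ε by changing any number of her own decisions.

After an affine change of coordinates, computable by linear programming, we may assume that $Z_i=\{a: C_ia\le \mathbf 1\}$. The origin then lies in the interior $Z^\circ$ of $Z$. Decisions with only one action are dropped.

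**MDPs and an example** Consider an MDP in which no state can be visited twice, and order its states topologically. Its action sets may be polytopes, with costs and transition probabilities affine in the action. The expected cost $V$ is multilinear in the policy, and

$$\nabla_i V=\Pr(\text{reach } i)\cdot\nabla Q_i , \tag{1}$$

where $Q_i$ is the action-value function at $i$ (Sutton et al. 2000). The first factor depends only on earlier decisions, and the second only on later ones.

Our running example is the game ALARM. An intruder x picks a route $x_1$ and a jamming plan $x_2$. A defender y picks a patrol position $y_1$ and a sensor placement $y_2$. Nobody observes anything. The intruder pays a travel cost, plus a unit penalty if a sensor spots her and its call reaches the patrol:

$$V=\mathrm{cost}(x_1,y_1)+\mathrm{spot}(x_1,y_2)\cdot\mathrm{call}(x_2,y_1).$$

All three functions are affine in each argument, and the last two are probabilities.

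For fixed $y$, this is the value of an MDP: choose $x_1$, continue with probability spot, then choose $x_2$. For fixed $x$ it is the value of another: choose $y_1$, continue with probability call, then choose $y_2$. The two MDPs put the same two events in opposite orders. Neither describes what the players observe, and neither continuation probability need factor over the players.

## Generalizing Sufficient Recall

We now turn Equation (1) into a definition. Remarks in brackets refer to ALARM with generic coefficients.

Each player's decisions come with a total order. Writing $j<i$ always implies that $i$ and $j$ have the same owner. No order between the two players' decisions is assumed.

A multilinear game has **Markov recall** if the following holds for every decision $i$ and every fixed interior policy of the opponent of its owner. On the interior of the owner's policy space,

$$\nabla_iV=w\cdot h,$$

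where $w$ is a positive scalar function of $(z_j)_{j<i}$ and $h$ is a vector function of $(z_j)_{j>i}$. Both functions may depend arbitrarily on the opponent's policy.

If each player faces an MDP against every fixed opponent policy, the game has Markov recall by (1). Indeed, a reach probability is nonnegative and multilinear, so it is either positive on the interior or identically zero. In the latter case take $w=1$ and $h=0$. This covers finite-horizon Markov games. [It also covers ALARM, with $x_1<x_2$ and $y_1<y_2$.]

CEFGs with sufficient recall, and hence EFGs with perfect recall, also have Markov recall. Order each player's information sets consistently with her information-set forest. McMahan & Gordon (2007, Lemmas 2 and 5 and Theorem 6) show that a node's reach probability is a product of sequence weights, and that the owner's weight is constant on each information set. Take this weight as $w$.

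Markov recall is preserved when some decisions are fixed at interior points. We use this repeatedly.

## Theory of Markov Recall

The definition constrains each player separately. The two constraints interact because they concern the same polynomial. In this section we work out that interaction.

**Factors and weights** A polynomial *contains* decision $j$ if it involves a coordinate of $z_j$. A *factor* means an irreducible factor over $\mathbb R$, taken up to a constant multiple. Degrees in $z_j$ add under multiplication, so each decision contained in a nonzero multilinear polynomial lies in exactly one factor.

Let $\Delta_if=f-f|_{z_i=0}$, and define

$$D_i=\Delta_iV=\langle\nabla_iV,z_i\rangle .$$

When $D_i\ne0$, a factor of $D_i$ is *early for $i$* if it contains some $j<i$.

**Lemma 1.** *A factor that is early for $i$ contains no $j\ge i$ and has no zero in $Z^\circ$.*

*Proof.* Let $W$ be the product of the early factors. A superscript $0$ will mean that all $z_j$ with $j<i$ are set to zero.

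By Markov recall, at every point of $Z^\circ$ the value of $D_i$ is a positive multiple of $D_i^0$, and the multiplier does not depend on any $z_j$ with $j\ge i$. Hence $D_i^0\neq0$, and the rational function $D_i/D_i^0=W/W^0$ does not depend on these variables. This fraction is in lowest terms, because every factor of $W$ has a variable that $W^0$ lacks. So $W$ contains no $j\ge i$. By continuity we also have $WW^0\ge0$ on $Z^\circ$.

Suppose an early factor $F$ has a zero in $Z^\circ$. Write $WW^0=FQ$, and note that $F$ does not divide $Q$. The value of $F$ at the center of a cube is the mean of its values at the corners, and these cannot all vanish. So $F$ takes both signs in a small cube around its zero.

Move from a generic negative point to a generic positive point one coordinate at a time. This gives a coordinate $\tau$ and a segment in direction $\tau$ at whose ends $F$ has strictly opposite signs. The same holds on all nearby parallel segments. Write $F=F_1\tau+F_0$. Since $FQ\ge0$, the polynomial $Q$ vanishes at $\tau=-F_0/F_1$ on each of these segments, and hence identically. By Gauss's lemma $F$ divides $Q$, a contradiction. □

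Let the *weight* $w_i$ be the product of the early factors of $D_i$, scaled so that $w_i(0)=1$. It is positive on $Z^\circ$, and

$$\nabla_iV=w_ih_i,$$

where $h_i$ is a vector of polynomials containing no $j\le i$. If $D_i=0$, set $w_i=1$ and $h_i=0$. Unlike a sequence weight, $w_i$ may contain the opponent's decisions. [The weights of $x_2$ and $y_2$ are multiples of spot and call.]

Changing x's decisions one at a time in increasing order gives a form of the performance difference lemma (Kakade & Langford 2002):

$$V(x',y)-V(x,y)=\sum_{u\in I_x}w_u(x',y)\,\langle h_u(x,y),\,x'_u-x_u\rangle . \tag{2}$$

The same identity holds for y.

For $i\ne j$ we have $\Delta_jD_i=\Delta_iD_j$. Thus $D_i$ contains $j$ exactly when $D_j$ contains $i$. In that case we say that $i$ and $j$ *interact*, and write $F_i(j)$ for the factor of $D_i$ containing $j$.

**Lemma 2.** *Let $i$ and $j$ interact, and let $F\ne F_i(j)$ be a factor of $D_i$. Then $F$ is a factor of $D_j$, or every decision in $F$ lies in $F_j(i)$. In either case, the decisions in $F$ lie in a single factor of $D_j$.*

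*Proof.* Since $F$ does not contain $j$, it divides

$$\Delta_jD_i=\Delta_iD_j=\frac{D_j}{F_j(i)}\cdot\Delta_iF_j(i)\ne0 .$$

Being irreducible, $F$ divides one of the two terms of the product. □

**Reliance** Call an irreducible polynomial *safe* if it is early for at least one decision, of either player. By Lemma 1, a safe factor of $D_i$ has constant sign on $Z^\circ$, so it cannot affect which action is best at $i$. The factor of $D_i$ that contains $i$ vanishes at $z_i=0$, so it is never safe.

Decision $i$ *relies on* $j\ne i$ if $j$ lies in an unsafe factor of $D_i$. These pairs are the edges of the *reliance graph*. If $i$ relies on a decision $j$ with the same owner, then $i<j$. [Here $x_1$ and $y_1$ rely on all other decisions, $x_2$ relies on $y_1$, and $y_2$ relies on $x_1$. The graph is strongly connected.]

The next lemma is the central step.

**Lemma 3.** *Suppose the reliance graph is strongly connected, and let $u\in I_x$ and $v\in I_y$ interact. Then $F_u(v)$ is early for $u$ if and only if $F_v(u)$ is early for $v$.*

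*Proof.* By symmetry it suffices to prove one direction. Suppose $F=F_u(v)$ contains some $u'<u$. Take a path $u=i_0,i_1,\dots$ in the reliance graph that ends at $u'$.

We first follow $F$ along this path. Set $G_0=F$. Suppose $G_s$ is a safe factor of $D_{i_s}$ containing all decisions of $F$. It does not contain $i_s$, so $i_s\ne u'$ and the path continues. The next decision $i_{s+1}$ lies in an unsafe factor of $D_{i_s}$, and so is not in $G_s$. By Lemma 2, some factor $G_{s+1}$ of $D_{i_{s+1}}$ contains all decisions of $G_s$.

The path is finite, so there is a first $m\geq 1$ with $G_m$ unsafe. Put $l=i_m$. None of $i_0,\dots,i_m$ lies in $F$, and $l$ relies on every decision in $F$.

Next we claim that, for every decision $j$ in $F$ and every $s\le m$,

$$F_j(i_s)\text{ is unsafe or equals }F_j(u). \tag{3}$$

This is trivial for $s=0$. For $s<m$, the unsafe factor $S=F_{i_s}(i_{s+1})$ differs from the safe factor $G_s=F_{i_s}(j)$. Apply Lemma 2 to $i_s$, $j$ and $S$. Either $F_j(i_{s+1})=S$, which is unsafe, or $F_j(i_{s+1})=F_j(i_s)$. This proves (3) by induction.

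Suppose x owns $l$. Since $l$ relies on $u'$, we have $l<u'$. So $F_{u'}(l)$ is early for $u'$ and hence safe. By (3) it equals $F_{u'}(u)$. But then a factor that is early for $u'$ contains $u>u'$, contrary to Lemma 1.

So y owns $l$. Since $l$ relies on $v$, we have $l<v$. Thus $F_v(l)$ is early for $v$ and hence safe. By (3) it equals $F_v(u)$. □

We can now merge the two players' orders. Define left and right parts of each gradient by

$$(L_u,R_u)=(w_u,h_u)\quad(u\in I_x),\qquad (L_v,R_v)=(h_v,w_v)\quad(v\in I_y).$$

In both cases $\nabla_iV=L_iR_i$, with one part a scalar and the other a vector.

**Theorem 4.** *If a game with Markov recall has a strongly connected reliance graph, there is a total order $\prec$ on all decisions such that each $L_i$ contains only decisions $j\prec i$, and each $R_i$ contains only decisions $j\succ i$.*

*Proof.* Let $i$ and $j$ interact. Then $i$ lies in exactly one of $L_j$ and $R_j$. Moreover, $i$ lies in $L_j$ exactly when $j$ lies in $R_i$. This follows from Lemma 1 when the owners agree, and from Lemma 3 when they differ. Draw an arc from $i$ to $j$ in this case. Each interacting pair gets exactly one arc, and it suffices to show that the arcs form no directed cycle.

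If $i\to j\to k$, then $i$ and $k$ lie in different factors of $D_j$. So $\Delta_i\Delta_kD_j\ne0$, and $i$ and $k$ interact. A shortest directed cycle is therefore a triangle.

Two vertices of the triangle have the same owner. Call them $i<j$, and call the third $k$. For owner x the triangle is $i\to j\to k\to i$, and for owner y it is the reverse. In both cases $k$ lies in $w_i$ but not in $w_j$.

Now $F_i(k)$ is early for $i$, so it contains some $i'<i$ and does not contain $j$. By Lemma 2, $i'$ and $k$ lie in one factor of $D_j$. This factor is early for $j$, so $k$ lies in $w_j$, a contradiction. □

On interacting pairs, the order $\prec$ runs forward through x's decisions and backward through y's, and the two may interleave. [We have $x_1\prec y_2\prec x_2\prec y_1$.]

## From Markov Recall to Linear Programs

We first solve games whose reliance graph is strongly connected, and then reduce the general case to these. Until Lemma 7, assume that the graph is strongly connected and $V$ is not constant. Then no $D_i$ is zero.

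**A change of variables** Define

$$p_u(z)=w_u(z)\,z_u\quad(u\in I_x),\qquad p_v(z)=\langle h_v(z),z_v\rangle\quad(v\in I_y).$$

The vectors $p_u$ generalize the scaled actions of McMahan & Gordon (2007). The scalars $p_v$ play the role of the dual variables of the sequence form.

**Lemma 5.** *There are affine maps $\ell$ and $\ell_k$ $(k\in I)$ such that $V(z)=\ell(p(z))$ and $L_k(z)=\ell_k(p(z))$. The map $\ell_k$ depends only on the $p_i$ with $i\prec k$.*

*Proof.* Let $f$ be $V$ or an entry of $L_k$. In the second case consider only $i\prec k$. We claim that $\nabla_if=L_iT_i$, where $T_i$ is polynomial and contains only decisions $j\succ i$.

For $f=V$, take $T_i=R_i$. Otherwise, choose a coordinate $\alpha$ of $z_k$ and a nonzero entry $\rho$ of $R_k$ with $\partial_\alpha V=f\rho$. Computing $\nabla_i\partial_\alpha V$ in both orders gives

$$\rho\,\nabla_if=L_i\,\partial_\alpha R_i .$$

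Here $L_i\ne0$, and $L_i$ shares no variable with $\rho$. So $\rho$ divides $\partial_\alpha R_i$, and we take $T_i=\partial_\alpha R_i/\rho$.

Now start at the origin and set the decisions to their values in $z$, in the order $\prec$. When $i$ is set, all later decisions are still zero. So $f$ increases by $\langle L_i(z)T_i(0),z_i\rangle=\langle T_i(0),p_i(z)\rangle$. □

To keep all weights positive we shrink the action sets. Fix $\theta\in(0,\frac12]$, and let $Z_i^\theta=(1-\theta)Z_i$ and $Z^\theta=\prod_iZ_i^\theta$. For $z\in Z^\theta$, the *regret* at $i$ is the most its owner can gain by changing $z_i$ alone within $Z_i^\theta$. By (2), a player whose regrets all vanish is playing a best response in $Z^\theta$.

Treat $p$ as a free variable, and consider the program

$$\begin{aligned}
\text{minimize}\quad&\ell(p)\\
\text{subject to}\quad& C_up_u\le(1-\theta)\,\ell_u(p)\,\mathbf 1 &&(u\in I_x),\\
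&p_v\ge\max_{a\in Z_v^\theta}\langle\ell_v(p),a\rangle&&(v\in I_y).
\end{aligned}\tag{4}$$

Since $Z_u$ is bounded, the first constraint says that $\ell_u(p)\ge0$ and $p_u\in\ell_u(p)Z_u^\theta$. By duality, the second says that some $\mu_v\ge0$ satisfies $C_v^T\mu_v=\ell_v(p)$ and $(1-\theta)\mathbf 1^T\mu_v\le p_v$. So (4) is a linear program of polynomial size.

**Lemma 6.** *Program (4) has an optimal solution. For any optimal $p$, all $\ell_u(p)$ are positive, and $x_u=p_u/\ell_u(p)$ defines a policy. This policy and the one obtained for y by exchanging the players form an exact equilibrium of the game on $Z^\theta$.*

*Proof.* For any $p$ and $z$, define residuals

$$e_u=p_u-\ell_u(p)z_u,\qquad e_v=p_v-\langle\ell_v(p),z_v\rangle .$$

We first show that

$$\ell(p)-V(z)=\sum_{u\in I_x}\langle h_u(z),e_u\rangle+\sum_{v\in I_y}w_v(z)\,e_v . \tag{5}$$

For fixed $z$, the map $p\mapsto e$ is affine and vanishes at $p(z)$. Its matrix is triangular with unit diagonal. Inverting it gives $\ell(p)-V(z)=\sum_i\langle\lambda_i(z),e_i\rangle$, with each $\lambda_i$ polynomial in $z$.

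To identify $\lambda_i$, take $p=p(z')$, where $z'$ differs from $z$ by $d$ at decision $i$ only. The left side is $w_i\langle h_i,d\rangle$. Only $e_i$ can be nonzero. It equals $w_id$ if x owns $i$, and $\langle h_i,d\rangle$ if y does. Since $w_i$ and $h_i$ are nonzero as polynomials, $\lambda_i=R_i$. This proves (5).

Now regard each decision as a separate player with its owner's payoff. By the theorem of Nash (1951), some $z^*=(x^*,y^*)\in Z^\theta$ has no regret at any decision. With $z=z^*$, every term on the right of (5) is nonnegative for feasible $p$. Also $p(z^*)$ is feasible. So the optimal value of (4) is $V(z^*)$.

Let $p$ be optimal. Every term of (5) then vanishes, and $w_v(z^*)>0$ gives $p_v=\langle\ell_v(p),y_v^*\rangle$ for all $v$. We show by induction along $\prec$ that $x$ is well defined and $p=p(x,y^*)$.

- At $u\in I_x$, the induction hypothesis gives $\ell_u(p)=w_u(x,y^*)>0$. So $x_u\in Z^\theta_u$ and $p_u=p_u(x,y^*)$.
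- At $v\in I_y$, it gives $\ell_v(p)=h_v(x,y^*)$. So $p_v=p_v(x,y^*)$.

The second constraint of (4) now says that y has no regret at $(x,y^*)$. Hence $y^*$ is a best response to $x$ in $Z^\theta$, and $x$ guarantees a payment of at most $V(x,y^*)=\ell(p)=V(z^*)$. By symmetry, the policy computed for y guarantees at least $V(z^*)$. □

**Computing the structure** The input $G$ consists of the polytopes, the two orders, a bound $M\ge1$ on $|V|$ over $Z$, and a procedure that evaluates $V$ at rational points of $Z$. The procedure runs in time polynomial in the input length $|G|$ and the length of the point.

We call $V$ *layered* if it is given as a matrix product $A_1\cdots A_H$, starting with a row and ending with a column. The entries must be explicit polynomials of bounded degree, and no variable may appear in two of the matrices.

The factor tests below follow Shpilka & Volkovich (2010). The deterministic identity test is that of Raz & Shpilka (2005).

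**Lemma 7.** *The reliance graph can be computed in randomized polynomial time. If it is strongly connected and $V$ is not constant, so can the maps of Lemma 5. For layered $V$, both computations are deterministic.*

*Proof.* Fix a rational $r>0$ of polynomial length such that every $\frac12Z_i$ contains the cube of radius $r$ about the origin. We evaluate only in these cubes. Since $V$ is affine in each coordinate, its derivatives are finite differences.

We first reduce the task to testing whether polynomials are identically zero. Let $f$ and $f'$ be nonzero and multilinear. If coordinate $\alpha$ appears in the factor $F$ of $f$, then $\partial_\alpha f/f=\partial_\alpha F/F$, and the latter is in lowest terms. This gives two tests.

- $F$ divides $f'$ exactly when $f'\partial_\alpha f-f\partial_\alpha f'=0$.
- A coordinate $\beta$ of another decision appears in $F$ exactly when $f\,\partial_\alpha\partial_\beta f-\partial_\alpha f\,\partial_\beta f\ne0$. This expression is $f^2\partial_\beta(\partial_\alpha F/F)$.

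Applied to the $D_i$, these tests determine which decisions lie in each factor and which factors are early or safe. This yields the reliance graph and, in the strongly connected case, the order $\prec$.

For each $i$, find a point $\hat z$ with $D_i(\hat z)\ne0$. To do so, set one coordinate at a time to $0$ or $r$, keeping the polynomial nonzero. Let $E$ be the set of decisions in $w_i$. Then

$$w_i(z)=D_i(z_E,\hat z_{I\setminus E})\,/\,D_i(0,\hat z_{I\setminus E}).$$

So we can evaluate $w_i$, $h_i$ and $p_i$. Each coefficient $T_i(0)$ is then read off from the increment $\langle T_i(0),p_i(z)\rangle$ in the proof of Lemma 5. If x owns $i$, take $z$ to be $r$ times a coordinate vector of decision $i$. If y owns $i$, take $z=\hat z$, where $p_i\ne0$.

The tested polynomials have degree at most $2n$. Evaluation at a random grid point therefore decides each test with exponentially small error (Schwartz 1980).

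Finally, layered polynomials are closed under substituting constants, differentiation, multiplication (by Kronecker products) and subtraction (by block-diagonal matrices). So if $V$ is layered, each tested polynomial has a layered form $A_1\cdots A_H$ of polynomial size. The coefficient vectors of $A_1\cdots A_t$ are the products of a coefficient vector of $A_1\cdots A_{t-1}$ with a coefficient matrix of $A_t$. For each $t$ in turn, keep a maximal linearly independent subset of them. The polynomial is zero exactly when the final subset is empty. Each kept vector is a product of at most $H$ coefficient matrices, so it has polynomial length. □

**The general case** We can now prove the main result.

**Theorem 8.** *For a zero-sum multilinear game $G$ with Markov recall and $\epsilon\in(0,1)$, an ε-equilibrium can be computed in time polynomial in $|G|$ and $\log(1/\epsilon)$. The algorithm is randomized, with exponentially small failure probability. It is deterministic if $V$ is layered.*

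*Proof.* By linear programming, find $\Lambda>1$ of polynomial length with $-Z_i\subseteq(\Lambda-1)Z_i$ for all $i$. An affine function $f\ge0$ on $Z_i$ satisfies

$$f(a)\le\Lambda f(0)\quad(a\in Z_i),\qquad f(a)\ge\theta f(0)\quad(a\in Z_i^\theta). \tag{6}$$

The first bound follows from $f(-a/(\Lambda-1))\ge0$, and the second from $f(a/(1-\theta))\ge0$. Set

$$\theta=\frac{\epsilon}{4Mn},\qquad\delta=\frac{\epsilon\,\theta^n}{2n\Lambda^{2n}},\qquad\eta=\frac{\delta}{4Mn}.$$

The procedure Solve$(J)$ receives a set $J$ of decisions, with all other decisions fixed at points of their sets $Z_i^\theta$. The restricted game has Markov recall. Solve computes the reliance graph of this restricted game and acts as follows.

1. If the restricted payoff is constant, return $z_J=0$.
2. If the graph is strongly connected, compute an equilibrium by Lemma 6. Replace each $z_i$, $i\in J$, by $(1-\eta)z_i+\eta a_i$ and return the result. Here $a_i$ lies in the cube of radius $r$ and is chosen to make all coordinates integer multiples of $\eta r$.
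3. Otherwise, pick a nonempty proper subset $K\subset J$ that no edge leaves. Call Solve$(K)$ with $J\setminus K$ fixed at zero. Then call Solve$(J\setminus K)$ with $K$ fixed at the first answer. Return both answers.

The algorithm is Solve$(I)$. It makes fewer than $2n$ calls. Every fixed value lies on the same grid, so the lengths of numbers do not grow from call to call. A layered polynomial stays layered when decisions are fixed. The time bound follows from Lemma 7 and the polynomial solvability of (4).

We claim that Solve$(J)$ leaves regret at most $\delta\Lambda^{|J|}$ at every decision in $J$. This is clear in case 1. In case 2 the regrets are zero before rounding. Rounding one decision changes any value of $V$ by at most $2M\eta$, so each regret ends at most $4Mn\eta=\delta$.

In case 3 the claim holds on $J\setminus K$ by induction. Let $i\in K$ with $D_i\ne0$ in the restricted game. Decisions in $J\setminus K$ appear only in safe factors of $D_i$. The product of the safe factors is multilinear, has constant sign on the interior, and does not contain $i$. By (6), moving $J\setminus K$ from zero to its final value multiplies $\nabla_iV$ by a positive number no larger than $\Lambda^{|J\setminus K|}$. The regret at $i$ was at most $\delta\Lambda^{|K|}$ before this move, so the claim follows.

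Let $(x,y)$ be the output. By (6), every weight lies between $\theta^n$ and $\Lambda^n$ on $Z^\theta$. By (2), a deviation within $Z^\theta$ gains at most

$$n\,(\Lambda/\theta)^n\,\delta\Lambda^n=\epsilon/2 .$$

Replacing an arbitrary deviation $x'$ by $(1-\theta)x'$ changes its payoff by at most $2Mn\theta=\epsilon/2$. The same argument applies to y. □

## Modeling Memory in POSGs and Influence Diagrams

We now apply Theorem 8 to two standard models, whose game trees can be exponentially large.

**Given memories** A zero-sum POSG has $H$ stages and finite sets of states, actions and observations. At each stage the players act simultaneously. The state and joint action determine a payoff and, before the last stage, a joint distribution of the next state and the two private observations. The initial distribution and each stage's data are listed as rational numbers.

A player's *history* is the sequence of her own actions and observations. It is *feasible* if it has positive probability under uniformly random play.

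A *memory* $m$ is an automaton with finitely many *cells* at each stage, and one at the first stage. It is updated deterministically by the player's action and observation. An *$m$-policy* assigns a distribution over actions to each cell.

Following Tang, Subramanian, & Teneketzis (2024), a pair of memories is *mutually sufficient information* if the following holds for each player, against every policy based on the opponent's memory. Given her history and action, the expected stage payoff and the distribution of her next cell depend only on her current cell and action.

**Corollary 9.** *Given a zero-sum POSG and memories that are mutually sufficient information, an ε-equilibrium based on these memories can be computed deterministically in time polynomial in the input and $\log(1/\epsilon)$. The guarantee holds against all history-dependent deviations.*

*Proof.* Take the cells as decisions, ordered by stage, with simplices as action sets. The payoff is layered: stage $t$ contributes the transition matrix on triples (state, cell, cell), with one extra coordinate that accumulates payoff. Against a fixed memory-based opponent, a player's cells form an MDP, so Theorem 8 applies.

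Backward induction shows that her optimal continuation value depends on her history only through its cell. So history-dependent deviations gain no more than memory-based ones. □

**Finding the memories** We next remove the need to be told what to remember. Say that $m_x$ *suffices against* $m_y$ if the following holds for every $m_y$-policy. Given x's history and action, the expected stage payoff and the distribution of her next *observation* depend on the history only through its cell. Histories of probability zero are ignored.

A pair of memories is *sufficient* if each suffices against the other. A sufficient pair is mutually sufficient information, and remembering everything is always sufficient. We compare memories by the partitions they induce on feasible histories.

The construction below adapts model minimization for MDPs (Givan, Dean, & Greig 2003). Maskin & Tirole (2001) define a related coarsest partition for games with observable actions.

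**Lemma 10.** *For every $m_y$ there is a coarsest memory $\Phi_x(m_y)$ that suffices against it. It can be computed in time polynomial in the sizes of the POSG, $m_y$ and $\Phi_x(m_y)$.*

*Proof.* For a history $g$ of x, let $P_g$ be the probability of its observations when x takes its actions. Let $U_{g,a}$ be $P_g$ times the expected stage payoff given $g$ and action $a$. Both are layered polynomials in the $m_y$-policy. If $g$ is feasible, $P_g$ is positive on the interior. Otherwise it is identically zero.

For feasible histories of equal length, write $g\sim g'$ if

$$P_{g\sigma}P_{g'}=P_{g'\sigma}P_g\qquad\text{and}\qquad U_{g\sigma,a}P_{g'}=U_{g'\sigma,a}P_g \tag{7}$$

for all continuations $\sigma$, including the empty one, and all actions $a$. Dividing by $P_gP_{g'}$ shows that this is an equivalence relation. It also shows that if $g\sim g'$ and $g\sigma$ is feasible, then $g'\sigma$ is feasible and $g\sigma\sim g'\sigma$. So the classes form a memory, and by (7) it suffices against $m_y$.

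Conversely, let $g$ and $g'$ share a cell of a memory that suffices, and fix an interior $m_y$-policy. By induction on $\sigma$, each continuation is equally likely after $g$ and $g'$, and leads to the same cell when feasible. The expected payoffs then agree as well. So $g\sim g'$.

To construct the classes, keep one representative of each at the current stage. Extend the representatives by every action and observation, discard infeasible extensions, and group the rest by $\sim$.

It remains to test (7) for all $\sigma$ at once. Introduce a variable for each triple (stage, action, observation), and let $\zeta^\sigma$ be the monomial that spells $\sigma$. Over continuations of a fixed length, the sums $\sum_\sigma\zeta^\sigma P_{g\sigma}$ and $\sum_\sigma\zeta^\sigma U_{g\sigma,a}$ are layered, with matrices indexed by pairs (state, cell of $m_y$). So (7) amounts to polynomially many of the deterministic identity tests in Lemma 7. □

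**Theorem 11.** *Every zero-sum POSG has a unique coarsest sufficient pair of memories. Let $N$ be its total number of cells. Given only the POSG and ε, this pair and an ε-equilibrium can be computed deterministically in time polynomial in the size of the POSG, $N$ and $\log(1/\epsilon)$.*

*Proof.* Refining $m_y$ enlarges the set of $m_y$-policies, and so refines $\Phi_x(m_y)$. The same holds for the analogous map $\Phi_y$. Start with one cell per stage for each player, and repeat

$$(m_x,m_y)\leftarrow(\Phi_x(m_y),\Phi_y(m_x)).$$

By induction, each pair refines its predecessor and is refined by every sufficient pair. A fixed point is sufficient, so the iteration ends at the coarsest sufficient pair. Every iterate has at most $N$ cells, and every round but the last adds a cell. Now apply Lemma 10 and Corollary 9. □

The number $N$ never exceeds the number of feasible histories, which governs the size of the sequence form. For a Markov game with state set $S$ it is at most $2H|S|$. Thus one algorithm is polynomial in both classical cases, and on every other POSG with small sufficient memories.

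**Influence diagrams** A multi-agent influence diagram (Koller & Milch 2003) is a Bayesian network in which each player chooses the conditional distributions, or *rules*, of her decision variables. She receives the sum of her utility variables.

A decision variable $B'$ is *s-reachable* from $B$ if a new parent of $B'$ would be d-connected, given $B$ and its parents, to a utility variable of $B$'s owner that descends from $B$. The diagram has *sufficient recall* if this relation is acyclic on each player's decision variables (Milch & Koller 2008). For such diagrams of bounded treewidth, Fox et al. (2023) state a polynomial algorithm for a form of correlated equilibrium. In the zero-sum case we obtain Nash equilibria in behavior policies.

**Corollary 12.** *For two-player zero-sum influence diagrams with sufficient recall and bounded treewidth, an ε-equilibrium in behavior policies can be computed in randomized time polynomial in the input and $\log(1/\epsilon)$.*

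*Proof.* Use one decision $i$ for each decision variable $B$ and each assignment to its parents, ordered consistently with a topological order of the network. Variable elimination evaluates $V$ in polynomial time.

Let $d_i$ be the probability of the assignment. It depends only on rules at ancestors of $B$. If $d_i$ is identically zero, so is $\nabla_iV$. Otherwise $d_i$ is positive on $Z^\circ$, and it suffices to show that $\nabla_iV/d_i$ is independent of the owner's earlier decisions. Other assignments for $B$ are disjoint events and do not affect it. So let $B'$ be an earlier variable with the same owner.

Suppose $B'$ is not s-reachable from $B$. The quotient is determined by the conditional expectations of the owner's utilities below $B$, given $B$ and its parents. By d-separation, these do not depend on the rule at $B'$.

Suppose instead that $B'$ is s-reachable from $B$. Then one of the owner's utilities descends from $B$, and $B$ is not s-reachable from $B'$. So $B'$ is not an ancestor of $B$, since otherwise a directed path from $B$ to that utility would witness s-reachability. Hence $d_i$ does not depend on the rule at $B'$. The previous argument, with the variables exchanged, shows that the gradients at $B'$ do not depend on the rule at $B$. The mixed second derivatives therefore vanish, and $\nabla_iV$ does not depend on the rule at $B'$ either.

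The game has Markov recall, and Theorem 8 applies. □

## Conclusion and Future Directions

A finite-horizon zero-sum game that is an MDP for each player can be solved in polynomial time. The tree, the product-form transitions and the memory of observations that CEFGs require can all be dropped. In a POSG, the coarsest sufficient memories can also be found automatically.

The hypothesis cannot be dropped for either player, since even one-player games with imperfect recall are NP-hard (Koller & Megiddo 1992). Our proof uses exact factorizations, so it says nothing about memories that are only approximately Markov. Extending the theorem to that case is the main open question. It would also be useful to know whether it is enough that a player's *preferences* at each decision are independent of her earlier play.
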